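\documentclass[12pt,reqno]{amsart}

\usepackage{hyperref}
\usepackage{fullpage}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\p}{\mathbb P}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A short proof of the Friedland--Giladi bound]{A short proof of the Friedland--Giladi bound for random determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60B20, 15B52}


\begin{abstract}
Suppose that every diagonal entry of an $n\times n$ random matrix $T$ has a density on $\R$ bounded by $b$ and is independent of the rest of the matrix. Friedland and Giladi proved that
$$
\p\Big[|\det(A+T)|^{1/n}\le t\Big]\le 2bnt
$$
for all deterministic $A$ and all $t\ge0$. We give a shorter proof, by comparison with a diagonal matrix of uniform random variables. The same comparison gives the optimal bound under these assumptions.
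\end{abstract}

\maketitle

\section{introduction}

This note concerns a basic question about invertibility: if a random matrix $T$ is added to a fixed $n\times n$ matrix $A$, how likely is the sum to be nearly singular? The usual measure of this is the smallest singular value $s_n(A+T)$. For independent standard Gaussian entries, it is proved in \cite{SST} that
$$
\p\Big[s_n(A+T)\le t\Big]\le C\sqrt n\,t,
$$
with $C$ an absolute constant. Another bound which is uniform in $A$ appears in \cite{FV}, where $A$ and $T$ are symmetric and the entries of $T$ on and above the diagonal are independent with bounded densities.

\smallskip

Friedland and Giladi \cite{FG} found that if one measures the determinant instead, then assumptions are needed only on the diagonal.

\begin{thm}[\cite{FG}]\label{main thm}
Suppose that every diagonal entry of an $n\times n$ random matrix $T$ has a density on $\R$ bounded by $b$ and is independent of the collection of the remaining entries. If $A$ is a deterministic $n\times n$ matrix and $t\ge0$, then
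$$
\p\Big[|\det(A+T)|^{1/n}\le t\Big]\le 2bnt.
$$
\end{thm}

The only earlier proof that we know is the one in \cite{FG}. It assigns a threshold to each leading principal minor and splits the event that a minor is small according to the size of the preceding one. This gives a recursion with an error term at each step. The errors are then summed, and the thresholds are chosen to balance them.

\smallskip

Here we replace the rows of $A+T$, one at a time, by the rows of a diagonal matrix with independent uniform entries. A replacement can only increase the small ball probability, and for a diagonal matrix the theorem is immediate. As in \cite{FG}, we use a cofactor expansion and the bound on the probability of an interval. The thresholds, the splitting of events, the error terms and the final choice of parameters are no longer needed. The original proof is already short, so the saving in length is modest, but the steps which disappear are those in which it loses sharpness. The new proof applies without change to the permanent, and it allows $A$ and the off-diagonal entries of $T$ to be complex.

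\smallskip

Replacing one variable at a time is an idea that goes back to Lindeberg. The closest argument to ours is due to Volodko \cite{Vo}, who treats determinants with jointly Gaussian entries by removing one diagonal entry at a time with the one-dimensional Anderson inequality. Our proof follows the same scheme, with a uniform variable in place of the centered Gaussian one. A related row-by-row comparison for shifted Gaussian matrices is used in \cite{FPZ}. That uniform distributions are extremal among those with bounded density is also a familiar principle, see for example \cite{PP, Ro}.

\smallskip

In \cite{FG}, a separate computation improves Theorem \ref{main thm} for $n=2$, and the correct order for larger $n$ is left open. The comparison gives the exact answer in every dimension.

\begin{cor}\label{main cor}
Let $A$ and $T$ be as in Theorem \ref{main thm}, and let $0<2bt\le1$. Then
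\begin{align}\label{sharp}
\p\Big[|\det(A+T)|^{1/n}\le t\Big]\le(2bt)^n\sum_{j=0}^{n-1}\frac{\big(n|\log(2bt)|\big)^j}{j!}.
\end{align}
Equality holds if $A=0$ and $T$ is diagonal, with independent diagonal entries distributed uniformly on $[-\frac1{2b},\frac1{2b}]$.
\end{cor}

Bounds of this shape, with constants depending on the degree, are known for multi-affine polynomials. See \cite{AFY} for the uniform measure on the cube, and Section 1.2 there for an account of Kosov's work on product measures. We do not claim the order of magnitude in \eqref{sharp} as new.

\smallskip

Theorem \ref{main thm} and Corollary \ref{main cor} are proved in full in Section \ref{section proof}. Section \ref{section convex}, which is independent of it, shows that even the cofactor expansion can be avoided: Theorem \ref{main thm} also follows from a geometric fact about functions which are convex in each variable.

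\section{Proof of Theorem \ref{main thm}}\label{section proof}

Let $U_1,\dots,U_n$ be uniform on $[-\frac1{2b},\frac1{2b}]$, independent of each other and of $T$. Write $M_k$ for the matrix $A+T$ with its first $k$ rows replaced by those of $\diag(U_1,\dots,U_n)$.

\begin{proof}[Proof of Theorem \ref{main thm}]
The matrices $M_{k-1}$ and $M_k$ differ only in row $k$. Expanding along this row gives
$$
\det(M_{k-1})=\alpha T_{k,k}+\gamma,\qquad \det(M_k)=\alpha U_k,
$$
where the pair $(\alpha,\gamma)$ involves neither $T_{k,k}$ nor $U_k$, and so is independent of them. For fixed $\gamma$ and $\alpha\ne0$, the bound on the density gives
$$
\p\Big[|\alpha T_{k,k}+\gamma|\le t^n\Big]\le\min\Big\{1,\frac{2bt^n}{|\alpha|}\Big\}=\p\Big[|\alpha U_k|\le t^n\Big],
$$
while for $\alpha=0$ the last probability is $1$. Averaging over $(\alpha,\gamma)$, we see that $\p[|\det(M_k)|\le t^n]$ is nondecreasing in $k$. Comparing $k=0$ with $k=n$,
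\begin{align}\label{comparison}
\p\Big[|\det(A+T)|\le t^n\Big]\le\p\Big[|U_1\cdots U_n|\le t^n\Big]\le\p\Big[\min_k|U_k|\le t\Big]\le2bnt,
\end{align}
as required.
\end{proof}

\smallskip

For the corollary, it only remains to evaluate the second probability in \eqref{comparison}.

\begin{proof}[Proof of Corollary \ref{main cor}]
The variables $E_k=-\log(2b|U_k|)$ are independent and exponential with mean $1$, so their sum has a gamma distribution. With $\lambda=n|\log(2bt)|$,
$$
\p\Big[|U_1\cdots U_n|\le t^n\Big]=\p\Big[E_1+\dots+E_n\ge\lambda\Big]=\int_\lambda^\infty\frac{s^{n-1}e^{-s}}{(n-1)!}\,ds=e^{-\lambda}\sum_{j=0}^{n-1}\frac{\lambda^j}{j!}.
$$
This is the right side of \eqref{sharp}. The first inequality in \eqref{comparison} now gives the bound, and it is an equality when $A+T$ is distributed as $\diag(U_1,\dots,U_n)$.
\end{proof}

\section{The case of separately convex functions}\label{section convex}

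The set of diagonals for which the determinant is small meets every axis-parallel line in an interval, and it contains no large axis-parallel cube. These two properties alone imply the bound of Theorem \ref{main thm}. We denote the standard basis of $\R^n$ by $e_1,\dots,e_n$.

\begin{prp}\label{prop cube}
Let $X$ be a random vector in $\R^n$ whose coordinates are independent, with densities bounded by $b$. Let $F:\R^n\to\R$ be continuous and convex in each variable. If $h>0$ and $\e\in\R$ satisfy
$$
\max_{\sigma\in\{0,1\}^n}F(x+h\sigma)>\e\qquad\text{for all }x\in\R^n,
$$
then $\p[F(X)\le\e]\le bnh$.
\end{prp}

\begin{proof}
Put $S_0=\{F\le\e\}$ and $S_k=S_{k-1}\cap(S_{k-1}-he_k)$. The assumption says that $S_n$ is empty. Since $S_{k-1}$ is an intersection of translates of $S_0$, it meets each line parallel to $e_k$ in an interval $I$, possibly empty or unbounded. On this line $S_{k-1}\setminus S_k$ equals $I\setminus(I-h)$, which has length at most $h$. By Fubini's theorem,
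\[
\p\Big[X\in S_0\Big]=\sum_{k=1}^n\p\Big[X\in S_{k-1}\setminus S_k\Big]\le bnh.\qedhere
\]
\end{proof}

\smallskip

To check the assumption for the determinant, we take an alternating sum over the vertices of a cube. This is a standard device in sublevel set estimates, see \cite{CCW}.

\begin{proof}[Second proof of Theorem \ref{main thm}]
Condition on the off-diagonal entries of $T$ and absorb them into $A$. The diagonal entries remain independent, with the same densities. The polynomial $p(x)=\det(A+\diag(x))$ is affine in each variable, so $|p|$ is convex in each variable. It is the sum of $x_1\cdots x_n$ and of monomials which each omit some variable. Taking a difference in every variable therefore gives
$$
\sum_{\sigma\in\{0,1\}^n}(-1)^{n-\sigma_1-\dots-\sigma_n}\,p(x+h\sigma)=h^n.
$$
If $h>2t$, one of these $2^n$ terms has absolute value greater than $t^n$. Apply Proposition \ref{prop cube} with $F=|p|$ and $\e=t^n$, and let $h$ decrease to $2t$.
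\end{proof}

\end{document}
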